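# Universality and undecidability for a quadratic penalty method with gradient steps

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the quadratic penalty iteration of Krejić, Krklec Jerinkić and Rožnjik with negative gradient directions, Armijo backtracking and a geometrically increasing penalty parameter $\mu$. The constraint is $y^p=0$ for one variable $y$, and the subproblem tolerance is at most $\mu^{-r}$ with $r>1/(2p-1)$. This covers the original tolerance $1/\mu$ with the degenerate constraint $y^2=0$, and a linear constraint with any $r>1$. For each $d$ we construct one polynomial objective on which a fixed linear image of the outer iterates can follow any computable sequence in $[0,1]^d$, up to repetitions and a vanishing error. The sequence is selected by a rational starting point and initial penalty parameter. On the same problem, convergence of the iterates is undecidable, even for bounded runs that accumulate only at global solutions. With tolerance $\mu^{-r}$ and $0<r<1/(2p-1)$, every bounded run converges.

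**Keywords** equality constraints · penalty method · line search · accumulation points · undecidability

## 1 Introduction

Our subject is the problem

$$\min_x f(x),\quad\text{subject to } h(x)=0, \tag{1}$$

with $h(x)=\mathbb E(H(x,\xi))$, and its solution through the penalty function

$$\phi(x;\mu)=f(x)+\mu\|h(x)\|^2 .$$

Krejić, Krklec Jerinkić and Rožnjik [10] replace $h$ by sample averages of varying size and apply a line search to $\phi$. Their method records an outer iterate $z_t$ whenever a stationarity test is passed. Theorem 2 in [10] states that the accumulation points of $\{z_t\}$ are stationary for the infeasibility measure. They are KKT points if the linear independence constraint qualification (LICQ) holds. We ask how much more can be said about $\{z_t\}$ when the data are polynomials.

One might expect convergence. For fixed $\mu$, bounded gradient iterates with Armijo steps converge if the data are analytic [1]. The Kurdyka–Łojasiewicz property has been applied to a linearized penalty method with fixed parameter in [7], and to a penalty method under a constraint qualification in [15]. The effect of the subproblem tolerance on complexity is studied in [8]. The nonconvergent trajectories and regularization paths in [3] are built from smooth functions that are not analytic.

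We show that polynomial data do not suffice, and we determine exactly which linear images of the accumulation set can occur. Suppose that negative gradient directions are used, the constraint is $y^p=0$, and the tolerance is at most $\mu^{-r}$ with $r>1/(2p-1)$. Then a single polynomial objective has two properties (Theorem 2).

- A fixed linear image of $\{z_t\}$ can be made to follow any computable sequence in $[0,1]^d$, up to repetitions and a vanishing error.
- No algorithm decides, from a rational starting point and initial penalty parameter, whether a bounded run converges.

For rational data, computability is therefore the only restriction on such an image of the accumulation set (Corollary 1). The case $p=2$, $r=1$ is the method of [10] without modification, on a problem where LICQ fails. The case $p=1$ has one linear constraint and needs $r>1$. The bound $1/(2p-1)$ cannot be lowered (Proposition 1). We do not treat the borderline value $r=1/(2p-1)$.

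Simulation of Turing machines by dynamical systems goes back at least to Moore [13]. It is known for polynomial differential equations [9], smooth gradient flows [5] and learning dynamics in games [2]. Online gradient descent can simulate space-bounded computation when it is fed a designed sequence of losses [6]. From this literature we borrow Branicky's idea [4] of two registers that update each other under a two-phase clock. Here the clock has to be produced by the penalty update, on bounded runs whose step lengths and stopping times are chosen by the method. We know of no earlier universality or undecidability result for a penalty method.

Section 2 states the algorithm and constructs the problem. Section 3 analyzes the iterations between two penalty updates, and Section 4 derives the main results. Section 5 concludes, and an elementary calculation is left to the Appendix. All vector norms are Euclidean and arithmetic is exact.

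## 2 The Algorithm

**Algorithm 1**

**Step 0** Input: $x_0\in\mathbb R^n$, $\mu_0>0$, $\beta,\eta\in(0,1)$, $\gamma>1$ and a positive function $\mathrm{tol}$. Set $k=t=0$.

**Step 1** Put $g_k=\nabla\phi(x_k;\mu_k)$ and $x_{k+1}=x_k-\alpha_kg_k$, where $\alpha_k$ is the largest of $1,\beta,\beta^2,\ldots$ for which

$$\phi(x_{k+1};\mu_k)\le\phi(x_k;\mu_k)-\eta\alpha_k\|g_k\|^2. \tag{2}$$

**Step 2** If $\|g_k\|\le \mathrm{tol}(\mu_k)$, set $z_t=x_k$, $t=t+1$ and $\mu_{k+1}=\gamma\mu_k$. Otherwise set $\mu_{k+1}=\mu_k$.

**Step 3** Increase $k$ by one and return to Step 1.

The iterations that share a penalty parameter form a *stage*. A stage with bounded iterates is finite. Otherwise its step lengths would be bounded away from zero, and (2) would give $g_k\to0$.

**Assumption 1** *The constraint is $h(x)=y^p$, where $y$ is the first coordinate of $x$ and $p\ge1$ is an integer. Moreover, $\mathrm{tol}(\mu)\le\mu^{-r}$ for some $r>1/(2p-1)$.*

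With $\mathrm{tol}(\mu)=1/\mu$, Algorithm 1 is an instance of the method in [10]. Let $H(x,\xi)=y^p+\xi$ with $\xi$ uniform on $\{-1,0,1\}$, take the sample $1,-1,0,\ldots,0$, and let $N_{min}\ge2$. Every sample average that is used equals $h$, and the error estimate (4) of [10] has a positive lower bound. For $d_k=-g_k$, the test $dm_k\le\alpha_k/\mu_k^2$ of [10] reads $\|g_k\|\le1/\mu_k$. If it holds and $\mu_0$ is large, the sample size rule selects $N_{k+1}=N_{max}$, so the penalty parameter is increased. The two methods then generate the same $x_k$ and $z_t$.

The objective will be built from a map to be iterated, a register energy and a clock.

**The map.** Split vectors of $\mathbb R^D$ into blocks, $a=(a_1,\ldots,a_J)$, with $a_1$ scalar. Let $\mathcal S$ be the set of vectors all of whose blocks have norm one. A scalar block of such a vector is a bit $\pm1$. Given a polynomial map $P=(P_1,\ldots,P_J):\mathbb R^D\to\mathbb R^D$ with rational coefficients, define $T$ by

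$$T_j(a)=P_j(a)/\|P_j(a)\|,\qquad j=1,\ldots,J.$$

The value $T_1(a)=-1$ will mean "halt".

**The register energy.** For $w\in\mathbb R$ and $a,b\in\mathbb R^D$, put

$$E(w,a,b)=\frac14\sum_{j=1}^J\rho_j^2\Theta_j^2+w^2\psi(b_1)Q(a),$$

where

$$\rho_j=1-\|b_j\|^2,\quad \Theta_j=1-w\,b_j^TP_j(a),\quad \psi(s)=(1+s^3)^2,\quad Q(a)=\tfrac12\|a\|^2\psi(a_1).$$

For small $w>0$, descent on $E$ from $b=0$ first moves $b$ close to $T(a)$. It then slowly erases $a$, unless $b_1=-1$.

**The clock.** Let $o_0=(0,0)$, $o_1=(-1,0)$, $\bar o=(12/13,5/13)$, and

$$V(X)=\|X\|^2\left(100(\|X\|^2-1)^2+\|X-o_1\|^2\right),\qquad X\in\mathbb R^2.$$

The zeros $o_0$ and $o_1$ of $V$ lie in the bounded open sets

$$\mathcal D_0=\{\|X\|<\tfrac12,\ V<12\},\qquad \mathcal D_1=\{\|X\|>\tfrac12,\ V<3.9\}.$$

Define $\mathcal D_0'$ and $\mathcal D_1'$ in the same way with the levels $11.5$ and $3.87$. The next lemma is proved in the Appendix.

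**Lemma 1** *We have $V>14$ for $1/2\le\|X\|\le3/5$. For $i=0,1$, we have $o_i+\bar o\in\mathcal D'_{1-i}$, and there is a constant $C$ such that $\|X-o_i\|\le C\|\nabla V(X)\|$ on $\mathcal D_i$.*

Choose an even integer $q\ge4$ and a vector $\bar u\in\mathbb Q^2$ such that, with $\kappa=\gamma^{1/((2p-1)q)}$,

$$r(2p-1)q>q+17,\qquad \kappa<\tfrac54,\qquad \kappa o_i+(\kappa-1)\bar u\in\mathcal D'_{1-i}\quad(i=0,1). \tag{3}$$

By Assumption 1 and Lemma 1, it suffices to take $q$ large and $(\kappa-1)\bar u$ close to $\bar o$.

The variables are $x=(y,w,u,v)$, with $y,w\in\mathbb R$, $u\in\mathbb R^2$ and two registers $v=(v^0,v^1)\in\mathbb R^D\times\mathbb R^D$. Writing $U=u/w-\bar u$, we define

$$f(x)=-y+\frac{w^{q+2}}{q+2}-\frac{yw^2}{2}+w^{q+4}V(U)+w^{q+12}\sum_{i=0}^1\|U-o_{1-i}\|^2E(w,v^{1-i},v^i). \tag{4}$$

The powers of $w$ clear all denominators, so $f$ is a polynomial with rational coefficients. It is nonnegative on the feasible set $\{y=0\}$ and vanishes when $y=w=0$. All points with $y=w=0$ are thus global solutions of (1).

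## 3 Convergence analysis

In this section Assumption 1 holds and $f$ is given by (4). To a penalty parameter $\mu$ we attach the unique $\omega>0$ with

$$2p\mu\,\omega^{(2p-1)q}=1+\omega^2/2. \tag{5}$$

If $\omega'$ belongs to $\gamma\mu$, then $\omega/\omega'\ge\kappa$, and $\omega/\omega'\to\kappa$ as $\mu\to\infty$.

All statements below are made for sufficiently small $\omega$. In particular, (3) gives $\mathrm{tol}(\mu)\le\omega^{q+17}$. The smallness threshold and the positive constants $c,C$, including those in $O(\cdot)$, depend only on $f,p,r,\eta,\gamma$.

Introduce the scaled variables

$$Y=y/\omega^q,\qquad W=w/\omega,\qquad X=u/\omega-\bar u .$$

Then $U=(X+\bar u)/W-\bar u$ and $\phi=\omega^q\Phi$, where

$$\Phi=\Big(1+\frac{\omega^2}2\Big)\frac{Y^{2p}}{2p}-Y+\omega^2\Big(\frac{W^{q+2}}{q+2}-\frac{YW^2}2\Big)+\omega^4B+\omega^{12}R .$$

Here $B=W^{q+4}V(U)$, and $R$ is $W^{q+12}$ times the sum in (4). Both are nonnegative polynomials in $(W,X,v)$ whose coefficients are bounded uniformly in $\omega$. We have

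$$\nabla\phi=(\Phi_Y,\ \omega^{q-1}\Phi_W,\ \omega^{q-1}\Phi_X,\ \omega^{q+12}R_v), \tag{6}$$

$$\begin{aligned}\Phi_Y&=(1+\omega^2/2)(Y^{2p-1}-1)-\omega^2(W^2-1)/2,\\ \Phi_W&=\omega^2W(W^q-Y)+\omega^4B_W+\omega^{12}R_W,\\ \Phi_X&=\omega^4B_X+\omega^{12}R_X .\end{aligned} \tag{7}$$

A point is called *$i$-ready* for $\mu$ if

$$|Y|\le2\gamma,\qquad |W-1|\le\tfrac14,\qquad X\in\mathcal D_i'.$$

In a stage that starts at such a point, we write $\Delta=|Y-1|+|W-1|+\|X-o_i\|$ and number the iterates from zero. We first show that the clock stays in one well during a stage and changes wells at the penalty update.

**Lemma 2** *Let $x_0,\ldots,x_K$ belong to a stage that starts at an $i$-ready point, and let $\|v_k\|\le2\sqrt J$ for $k\le K$. Then*

$$|Y_k|\le C,\qquad |W_k-1|\le\tfrac12,\qquad X_k\in\mathcal D_i\qquad(k\le K+1), \tag{8}$$

$$\sum_{k\le K}\alpha_k\|g_k\|^2\le C\omega^q,\qquad \Delta_k\le C\big(\omega^{-q-4}\|g_k\|+\omega^8\sqrt{R_k}\big)\quad(k\le K). \tag{9}$$

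*If $x_K$ passes the test in Step 2, then $x_{K+1}$ is $(1-i)$-ready for $\gamma\mu$.*

*Proof* Since $|Y|W^2\le(Y^2+W^4)/2$, we have $\Phi\ge Y^{2p}/(4p)-C$ everywhere. Also $\Phi\le C$ at $x_0$. Hence (2) gives the bound on $Y_k$ and the first inequality in (9).

We prove the rest of (8) by induction. Assume that it holds up to an index $m\le K$. For every real $Y$ we have $|Y-1|\le2|Y^{2p-1}-1|$. Thus (6) and (7) give, for $k\le m$,

$$|Y_k-1|\le2\|g_k\|+C\omega^2\le\omega^{-2}\|g_k\|^2+C\omega^2 .$$

The update of $W$ is $W_{k+1}=W_k-\alpha_k\omega^{q-2}\Phi_W$, and $W(W^q-1)/(W-1)\in[1/2,C]$ on $[1/2,3/2]$. Therefore

$$|W_{k+1}-1|\le\big(1-\tfrac12\alpha_k\omega^q\big)|W_k-1|+C\alpha_k\omega^{q+2}+C\omega^{q-2}\alpha_k\|g_k\|^2 . \tag{10}$$

The last terms sum to $O(\omega^{2q-2})$, so $|W_{m+1}-1|\le1/4+C\omega^{2q-2}\le1/2$.

Put $\theta_k=\alpha_k\omega^{q+2}$. Summing (10) gives, for any $l\le m$,

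$$\sum_{k=l}^m\theta_k|W_k-1|\le C\omega^2\Big(1+\sum_{k=l}^m\theta_k\Big).$$

Since $B=V(X)$ when $W=1$,

$$X_{k+1}=X_k-\theta_k\big(\nabla V(X_k)+O(|W_k-1|+\omega^2)\big).$$

Taylor's formula and the last two displays yield

$$V(X_{m+1})\le V(X_l)+C\omega^2-\sum_{k=l}^m\theta_k\big(\|\nabla V(X_k)\|^2-C\omega^2\big).$$

Let $l\le m$ be the last index with $X_l\in\mathcal D_i'$. By Lemma 1, $\|\nabla V(X_k)\|\ge c$ for $l<k\le m$. Hence $V(X_{m+1})\le V(X_l)+C\omega^2$, which is below the level that defines $\mathcal D_i$. One step is too short to cross the annulus of Lemma 1, so $X_{m+1}\in\mathcal D_i$. This proves (8).

A nonnegative smooth function satisfies $\|\nabla R\|\le C\sqrt R$ on bounded sets, as a short gradient step shows. The gradient of $B$ vanishes at its zero $(1,o_i)$, so $|B_W|\le C\Delta$. Put $\Gamma=\omega^{-q}\|g_k\|+\omega^{12}\sqrt{R_k}$. From (6), (7) and Lemma 1 we obtain, at $x_k$,

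$$\begin{aligned}|Y-1|&\le C(\Gamma+\omega^2\Delta),\\ |W-1|&\le C(\omega^{-2}\Gamma+|Y-1|+\omega^2\Delta),\\ \|X-o_i\|&\le C(\omega^{-4}\Gamma+|W-1|).\end{aligned}$$

Thus $\Delta\le C\omega^{-4}\Gamma+C\omega^2\Delta$, which proves the second inequality in (9).

If $x_K$ passes the test, then $\Delta_K=O(\omega^8)$, and the last step changes $(Y,W,X)$ by $O(\omega^{17})$. In the scale $\omega'$, the coordinates of $x_{K+1}$ are therefore

$$\big(\kappa^q,\ \kappa,\ \kappa o_i+(\kappa-1)\bar u\big)+o(1)\qquad(\omega\to0).$$

Since $\kappa^q\le\gamma$, the last claim follows from (3). □

We turn to the registers. A vector $a\in\mathbb R^D$ is *admissible* if

$$\operatorname{dist}(a,\mathcal S)\le\omega^{1/4},\qquad a_1>0,\qquad \|P_j(a)\|\ge\tfrac14\quad\text{for all }j.$$

In the next lemma the iteration index of a register is written as an argument.

**Lemma 3** *Let $a(0)$ be admissible and $\|b(0)\|\le\omega^2$. Suppose that $v(k)=(a(k),b(k))$ satisfies*

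$$v(k+1)=v(k)-\sigma_k\nabla_vE(w_k,v(k))+e_k\quad(k<K),\qquad\sum_{k<K}\|e_k\|\le\omega^3, \tag{11}$$

*where $0\le\sigma_k\le\omega^2$ and $|w_k-\omega|\le\omega/2$ for $k\le K$. Put $\tau_k=\sum_{l<k}\sigma_l$, and call $k$ quiet if $\|\nabla_vE(w_k,v(k))\|\le2\omega^5$. Assume that $T_1(a(0))=1$ or $\tau_K\le2\omega^{-1/2}$. Then*

$$\sum_{k\le K}\sigma_kE(w_k,v(k))\le C\omega^{-1/2}, \tag{12}$$

*and the following hold for $k\le K$.*

(i) *$\|v(k)\|\le2\sqrt J$.*

(ii) *If $\tau_k\le2\omega^{-1/2}$, then $\|a(k)-a(0)\|\le C\omega^{1/2}$.*

(iii) *If $k$ is quiet or $\tau_k\ge\omega^{-1/2}$, then $\|b(k)-T(a(0))\|\le C\omega^{1/2}$.*

(iv) *If $k$ is quiet and $T_1(a(0))=1$, then $\|a(k)\|\le C\omega^3$.*

*Proof* The estimates for an index $k$ use (i) only at earlier indices. They give $\|a(k)\|,\|b(k)\|\le\sqrt J+o(1)$, so (i) follows by induction. Differentiation gives

$$-\nabla_{b_j}E=(\rho_j\Theta_j^2+\zeta_j)b_j+\tfrac w2\rho_j^2\Theta_jP_j(a), \tag{13}$$

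$$\nabla_aE=w^2\psi(b_1)\nabla Q(a)+O(\omega\|\rho\|^2), \tag{14}$$

where $\Theta_j=1+O(\omega)$, $\zeta_1=O(\omega^2\|a\|^2)$, and $\zeta_j=0$ for $j\ge2$. In particular $\nabla_aE=O(\omega)$, which proves (ii).

*Norms of the blocks.* Call $b_j$ small before the first index $k'$ with $\|b_j(k')\|\ge1/2$, and large from then on. Whenever $\|b_j(k)\|\ge1/3$, (13) gives

$$\rho_j(k+1)=(1-\sigma_k\chi_k)\rho_j(k)+O(\sigma_k|\zeta_j|+\|e_k\|), \tag{15}$$

where $\chi_k=2\|b_j(k)\|^2+O(\omega)\in[1/5,C]$. By induction, a large block satisfies

$$-C\omega^2\le\rho_j(k)\le\tfrac34\exp\big(-(\tau_k-\tau_{k'})/5\big)+C\omega^2, \tag{16}$$

and in particular keeps norm at least $1/3$.

*Directions of the blocks.* Consider indices with $\tau_k\le2\omega^{-1/2}$, and abbreviate $T_j=T_j(a(0))$. By (ii), $P_j(a(k))$ has norm at least $1/5$ and lies in a convex circular cone $\mathcal C$ with axis $T_j$ and angle $O(\omega^{1/2})$. By (13),

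$$b_j(k+1)=M_kb_j(k)+F_k+O(\|e_k\|),$$

with $M_k=1+\sigma_k(\rho_j\Theta_j^2+\zeta_j)$ and $F_k=\frac12\sigma_kw_k\rho_j^2\Theta_jP_j(a(k))\in\mathcal C$. By (16), $M_k\ge1-C\sigma_k\omega^2$, so $\Pi_k=M_0\cdots M_{k-1}\ge1/2$. Solving the recursion, we get

$$b_j(k)=\Pi_k\big(S_k+O(\omega^2)\big),\qquad S_k=\sum_{l<k}F_l/\Pi_{l+1}\in\mathcal C. \tag{17}$$

While $\tau_k\le2$, we have $\Pi_k\le C$ and $b_j(k)=O(\omega)$, and hence $\|F_k\|\ge c\omega\sigma_k$. It follows that $\|S_k\|\ge c\omega$ once $\tau_k\ge1$. For these indices the direction of $b_j(k)$ is $T_j+O(\omega^{1/2})$.

While the block is small, $\Pi_k\ge\exp(\tau_k/2)$. By (17), it can remain small only while $\tau_k=O(\log(1/\omega))$. Therefore (16) gives $\|\rho\|\le C\omega^2$ at every index with $\tau_k\ge\omega^{-1/2}$.

The same bound holds at quiet indices. Indeed, a small block satisfies $T_j^Tb_j\ge-C\omega^2$ by (17), so $-T_j^T\nabla_{b_j}E\ge c\omega$ by (13). At a quiet index all blocks are thus large, and (13) gives $\|\rho\|\le C\omega^2$. This proves (iii) for $\tau_k\le2\omega^{-1/2}$. These indices contribute $O(\omega^{-1/2})$ to (12), because $E$ is bounded.

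*Erasure.* Now let $T_1=1$, and let $k_1$ be the first index with $\tau_{k_1}\ge\omega^{-1/2}$, if there is one. The sums below run from $k_1$ to the current index. Put $A=\sum\sigma_k\omega^2\|a(k)\|^2$. Summation of (15) gives

$$\sum\sigma_k|\rho_1|\le C(\omega^2+A),\qquad\sum\sigma_k|\rho_j|\le C\omega^2\quad(j\ge2).$$

By (13), each block $b_j$ with $j\ge2$ moves by $O(\omega^2)$ in total after $k_1$. The scalar block stays at $1+O(\omega^2)$. This completes the proof of (iii).

By (14) and $\|\rho\|\le C\omega^2$,

$$a(k+1)=a(k)-\tilde\sigma_k\nabla Q(a(k))+\tilde e_k,$$

where $c\sigma_k\omega^2\le\tilde\sigma_k\le C\sigma_k\omega^2$ and $\sum\|\tilde e_k\|\le C\omega^3(1+A)$. We have $\|\nabla Q(a)\|\le C\|a\|$, and for $a_1\ge-1/2$,

$$a^T\nabla Q(a)=\|a\|^2(1+a_1^3)(1+4a_1^3)\ge\tfrac7{16}\|a\|^2. \tag{18}$$

As long as $a_1\ge-1/2$, it follows that

$$\|a(k+1)\|^2\le\|a(k)\|^2-c\sigma_k\omega^2\|a(k)\|^2+C\|\tilde e_k\|.$$

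Summation gives $A\le C$, $\sum\|\tilde e_k\|\le C\omega^3$ and $\|a(k)\|\le\sqrt J+o(1)$.

The condition $a_1\ge-1/2$ persists. To see this, note that $\partial Q/\partial a_1=a_1(1+O(|a_1|))$. The unperturbed step therefore multiplies $a_1$ by a positive factor, which is at most one when $|a_1|$ is small. Since $a_1(k_1)>0$, we obtain $a_1(k)\ge-\sum\|\tilde e_l\|\ge-C\omega^3$.

The bounds on $A$ and $\sum\sigma_k|\rho_j|$ now give (12). Finally, at any quiet index, (14) and (18) yield $c\omega^2\|a\|\le2\omega^5+C\omega\|\rho\|^2\le C\omega^5$. This is (iv). □

To deal with halting, define

$$Z=\{v\in\mathcal S\times\mathcal S:\ v^0_1v^1_1=-1\}.$$

Near this set the registers come to rest, whichever phase the clock is in.

**Lemma 4** *There is $\delta>0$ with the following property. If $\operatorname{dist}(v_0,Z)\le\delta$ and*

$$v_{k+1}=v_k-\sigma_k\nabla_vE(w_k,v_k^1,v_k^0)-\sigma_k'\nabla_vE(w_k,v_k^0,v_k^1)\qquad(k<K)$$

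*with $\sigma_k,\sigma_k',w_k\in[0,\delta]$, then $\sum_{k<K}\|v_{k+1}-v_k\|\le C\operatorname{dist}(v_0,Z)$.*

*Proof* For each of the $2J$ blocks of $v$, let $\rho_l$ be one minus its squared norm. Put $L=\sum_l|\rho_l|$. On a small fixed neighborhood of $Z$, the gradients $\nabla\rho_l$ are mutually orthogonal and $\|\nabla\rho_l\|^2\ge3$.

Near $s=-1$, the function $\psi(s)$ equals $(1-s^2)^2$ times a positive smooth function. Hence, on this neighborhood, every summand of the two energies has the form $\rho_l^2\Lambda$ or $w^2\rho_l^2\Lambda$, with $c\le\Lambda\le C$ and $\|\nabla_v\Lambda\|\le C$. Consequently

$$v_{k+1}-v_k=-\sum_l\theta_l\rho_l\big(\nabla\rho_l+O(|\rho_l|)\big),\qquad0\le\theta_l\le C\delta .$$

Put $M=\sum_l\theta_l|\rho_l|$. The step has length at most $CM$, and it changes $\rho_l$ to $(1-\theta_l\|\nabla\rho_l\|^2)\rho_l+O(LM)$. If the neighborhood is small enough, then

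$$L_{k+1}\le L_k-3M+CL_kM\le L_k-c\|v_{k+1}-v_k\|.$$

Summation gives the length bound. For small $\delta$, that bound also keeps the iterates in the neighborhood. □

An $i$-ready point is *loaded with $a$* if $v^{1-i}=a$ and $\|v^i\|\le\omega^2$. We can now show that one stage applies $T$ once.

**Theorem 1** *Let Assumption 1 hold and let $f$ be given by (4). Suppose that a stage with sufficiently small $\omega$ starts at an $i$-ready point loaded with an admissible vector $a$.*

(a) *If $T_1(a)=1$, the stage is finite, and its iterates satisfy $\|(y,w,u)\|\le C\omega$ and $\|v\|\le2\sqrt J$. The next stage starts at a $(1-i)$-ready point loaded with some $a^+$. Both $a^+$ and the value of $v^0+v^1$ at the outer iterate are within $C\omega^{1/2}$ of $T(a)$.*

(b) *If $T_1(a)=-1$, all stages are finite and $\{x_k\}$ converges to a global solution of (1).*

*Proof* Write

$$R=\lambda E(w,v^{1-i},v^i)+\lambda'E(w,v^i,v^{1-i}),$$

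where $\lambda=W^{q+12}\|U-o_{1-i}\|^2$ and $\lambda'=W^{q+12}\|U-o_i\|^2$. Under (8), $\lambda=1+O(\Delta)$ and $\lambda'=O(\Delta^2)$. Put $\bar\sigma_k=\alpha_k\omega^{q+12}$. By (6), the pair $(v^{1-i},v^i)$ obeys the recursion in (11) with

$$\sigma_k=\bar\sigma_k\lambda_k,\qquad\|e_k\|\le C\bar\sigma_k\Delta_k^2 .$$

We verify the error bound in (11) by induction. Suppose that $\sum_{k<K}\|e_k\|\le\omega^3$ and $\|v_k\|\le2\sqrt J$ for $k\le K$. In case (b), suppose also that $\tau_K<\omega^{-1/2}$. Lemmas 2 and 3 apply, and (9) and (12) give

$$\sum_{k\le K}\bar\sigma_k\Delta_k^2\le C\omega^4+C\omega^{16}\sum_{k\le K}\bar\sigma_kR_k\le C\omega^4+C\omega^{16}\Big(\omega^{-1/2}+\sum_{k\le K}\bar\sigma_k\Delta_k^2\Big).$$

Hence $\sum_{k\le K}\|e_k\|\le C\omega^4\le\omega^3$. Lemma 3 then gives $\|v_{K+1}\|\le2\sqrt J$, which closes the induction.

At an index that passes the test, (9) gives $\Delta=O(\omega^8)$ and (6) gives $\|R_v\|\le\omega^5$. Such an index is therefore quiet.

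In case (a), the iterates of the stage are bounded, so the stage is finite. By Lemma 3, its outer iterate has $v^i=T(a)+O(\omega^{1/2})$ and $v^{1-i}=O(\omega^3)$. The last step has length at most $\omega^{q+17}$, and $C\omega^3\le(\omega')^2$. Together with Lemma 2, this proves (a).

In case (b), consider the first index that passes the test or has $\tau_k\ge\omega^{-1/2}$. It exists, because otherwise the stage would be bounded and infinite. At this index, Lemma 3(ii) and (iii) give $\operatorname{dist}(v_k,Z)\le C\omega^{1/4}$.

From there we continue by induction through this and all later stages. Lemma 2 keeps $w_k$ and the weights $\bar\sigma_k\lambda_k$, $\bar\sigma_k\lambda_k'$ in $[0,\delta]$, while Lemma 4 keeps $\|v_k\|\le2\sqrt J$. Every stage is thus finite, and $\{v_k\}$ has finite length. By (8), $(y_k,w_k,u_k)\to0$. □

For a small example, take one scalar and one planar block, so that $n=10$. Let $P_1=1$, and let $P_2$ rotate $a_2$ by $\arccos(3/5)$, an irrational multiple of $\pi$. Admissibility is preserved and the errors in Theorem 1 are summable. The planar block of $v^0+v^1$ at the outer iterates therefore accumulates on the whole unit circle.

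## 4 Universality results

A sequence of rational vectors is *computable* if some Turing machine returns its $j$th term on input $j$.

**Theorem 2** *Let Assumption 1 hold, and fix $\beta,\eta,\gamma$ and $d\ge1$. There are a dimension $n$ depending only on $d$, a rational polynomial $f$ on $\mathbb R^n$ and a rational linear map $\mathcal L:\mathbb R^n\to\mathbb R^d$ with the following properties.*

(a) *From a program for a computable sequence $\{s_j\}_{j\ge1}\subset\mathbb Q^d\cap[0,1]^d$, one can compute rational $x_0,\mu_0$ for which Algorithm 1 satisfies*

$$\lim_{t\to\infty}\|\mathcal Lz_t-s_{j(t)}\|=0,$$

*where $j(t)$ is nondecreasing and takes every positive integer value.*

(b) *From a Turing machine, one can compute rational $x_0,\mu_0$ such that $\{x_k\}$ converges if the machine halts on the empty input. Otherwise neither $\{x_k\}$ nor $\{z_t\}$ converges.*

*All these runs are bounded and accumulate only at global solutions of (1). The conclusions also hold for all starting points in a neighborhood of $x_0$. In particular, convergence of bounded runs on this fixed problem is undecidable.*

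*Proof* Enumerate the Turing machines that may print symbols from $\{0,1\}^d\cup\{\#\}$. We use the universality of counter machines [12, Chapters 11 and 14] in the following form. There is one machine with finitely many states and nonnegative integer counters which, on input $e$, reproduces the output of the $e$th Turing machine and halts exactly when that machine does. In one step it reads its state and which counters are zero. It then changes state, adds $-1$, $0$ or $1$ to each counter, and possibly prints a symbol.

*Encoding.* A planar block $(\ell_1,\ell_2)=(1,\nu)/\sqrt{1+\nu^2}$ is said to store the number $\nu$. We use one planar block for each counter, $d$ planar blocks as buffers and $d$ as outputs. Scalar blocks hold the bit $a_1$, the state of the machine and one flag for each counter.

The component of $P$ belonging to a flag is $2\ell_2-\ell_1$, where $(\ell_1,\ell_2)$ is the block of its counter. Its sign tells whether $\nu>1/2$. We insert an idle step before each instruction, so that the flags are current when they are read. The next state and the next value of $a_1$ are functions of the bits, with $a_1=-1$ reserved for halting.

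The stored numbers are updated as follows.

- A counter undergoes $\nu\mapsto\nu-1$, $\nu$ or $\nu+1$.
- When $\varepsilon\in\{0,1\}^d$ is printed, the $l$th buffer undergoes $\nu\mapsto(\nu+\varepsilon_l)/2$.
- When $\#$ is printed, the buffer blocks are copied to the output blocks.

Blocks not affected by these rules are left unchanged. An update $\nu\mapsto c_1\nu+c_2$ is realized by the linear map $(\ell_1,\ell_2)\mapsto(\ell_1,c_1\ell_2+c_2\ell_1)$ followed by normalization. Multilinear interpolation over the finitely many bit patterns combines these rules into one rational polynomial map $P$, and $T$ then performs one step of the machine. Let $f$ be given by (4). Let $\mathcal Lx$ be twice the vector of second coordinates of the output blocks of $v^0+v^1$.

*Starting point.* Given $e$, put $\omega_0=\bar\omega(e+1)^{-4}$, where $\bar\omega$ is a small rational constant independent of $e$. Define $\mu_0$ by (5). Let $\bar a^{(0)}\in\mathcal S$ encode the initial configuration, with zero buffers and outputs. Choose a rational $a^{(0)}$ at distance less than $\omega_0^{1/2}$ from it, and set

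$$y_0=\omega_0^q,\qquad w_0=\omega_0,\qquad u_0=\omega_0\bar u,\qquad v_0=(0,a^{(0)}).$$

This point is $0$-ready and loaded with $a^{(0)}$. We use only these properties and the distance bound, so the argument also covers nearby starting points.

*Errors.* Let $\omega_t\le\kappa^{-t}\omega_0$ and $a^{(t)}$ be the scale and the loaded vector of stage $t$. Put $\bar a^{(t+1)}=T(a^{(t)})$. We show by induction that, until the machine halts:

- $\|a^{(t)}-\bar a^{(t)}\|\le C\omega_t^{1/2}$;
- the bits of $\bar a^{(t)}$ agree with those of the exact computation after $t$ steps;
- the largest error $\delta_t$ in the numbers stored in $\bar a^{(t)}$ is at most $1/4$.

These properties imply $\|P_j(\bar a^{(t)})\|\ge2/5$ for all $j$. For a flag, this is the inequality $|2\nu-1|\ge\frac25\sqrt{1+\nu^2}$ on $[-\frac14,\frac14]\cup[\frac34,\infty)$. The other scalar components equal $\pm1$, and the planar maps above have singular values greater than $2/5$.

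Hence $a^{(t)}$ is admissible, Theorem 1 applies, and

$$\bar a^{(t+1)}=T(\bar a^{(t)})+O(\omega_t^{1/2}).$$

Both vectors lie in $\mathcal S$, so their bits agree, and these bits are correct. For fixed bits, the exact update of the stored numbers is nonexpansive in the maximum norm. These numbers have absolute value at most $e+t+2$. Therefore

$$\delta_{t+1}\le\delta_t+C(e+t+2)^2\omega_t^{1/2}.$$

The increments sum to at most $C(e+1)^2\omega_0^{1/2}=C\bar\omega^{1/2}$. For small $\bar\omega$ this is less than $1/4$, and the first coordinates of the planar blocks stay positive. The induction is complete.

*Part (b).* If the machine halts, Theorem 1(b) gives convergence to a global solution. Otherwise Theorem 1(a) applies in every stage. The run is then bounded and $(y_k,w_k,u_k)\to0$, so all accumulation points are global solutions. At the outer iterates, $\|v^0\|$ approaches $\sqrt J$ for even $t$ and $0$ for odd $t$. Thus $\{z_t\}$ does not converge.

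*Part (a).* Use a nonhalting machine that does the following for $j=1,2,\ldots$. For each coordinate $s$ of $s_j$, it computes a $j$-digit binary fraction within $2^{1-j}$ of $s/\sqrt{4-s^2}$. It prints the $j$ digit vectors, least significant first, and then prints $\#$.

Let $t_j$ be the stage in which the first of these digits is printed. The previous content of each buffer is multiplied by $2^{-j}$. Between the $j$th symbol $\#$ and the next one, each output block therefore stores

$$\nu=\frac{s}{\sqrt{4-s^2}}+O\Big(2^{-j}+\sum_{t\ge t_j}\omega_t^{1/2}\Big).$$

Its second coordinate is $\nu/\sqrt{1+\nu^2}=s/2+o(1)$. Let $j(t)$ be the number of symbols $\#$ printed by the end of stage $t$, or $1$ if there are none. Theorem 1(a) gives the claim. □

The constant $\bar\omega$ can be decreased freely, so $\mu_0$ can be as large as Section 2 requires. For $p=2$ and $\mathrm{tol}(\mu)=1/\mu$, Theorem 2 thus applies to the method of [10] with $d_k=-g_k$. These runs meet the assumptions of [10]: the objective is bounded below on the feasible set, the error estimate is bounded away from zero, and the directions are bounded by (6)–(8).

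The special sample of Section 2 is not needed when the full sample is used throughout. Take $H(x,\xi)=\xi y^p$ with $\mathbb E\xi=1$, and an independent identically distributed sample with mean $\bar\xi$. The only effect is to replace $\mu$ by $\bar\xi^2\mu$ in (5). For $\bar\xi$ in a fixed neighborhood of $1$, the starting point remains ready and loaded, and $\mathrm{tol}(\mu)\le\omega^{q+17}$ still holds. The conclusions of Theorem 2 then hold with probability tending to one as the sample size grows.

**Corollary 1** *Let $\beta,\eta,\gamma$ and $r>0$ be rational, and let $\mathrm{tol}(\mu)=\mu^{-r}$. For a set $\mathcal A\subset[0,1]^d$, the following are equivalent.*

(i) *$\mathcal A$ is the image, under a rational linear map, of the accumulation set of $\{z_t\}$ for a bounded run of Algorithm 1 with rational $x_0,\mu_0$ and rational polynomials $f,h$.*

(ii) *$\mathcal A$ is the set of subsequential limits of a computable sequence in $\mathbb Q^d\cap[0,1]^d$.*

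*Proof* If (ii) holds, choose $p$ with $r>1/(2p-1)$ and apply Theorem 2(a). If (i) holds, all iterates are rational, every test is decidable, and every stage is finite. The image of $\{z_t\}$ is thus a bounded computable sequence. Projecting its terms onto $[0,1]^d$ does not change its subsequential limits. □

The possible sets include the full cube, the middle-thirds Cantor set and every nonempty finite set of rational points of the cube. They also include a single noncomputable point, since there is an increasing computable sequence in $[0,1]$ with a noncomputable limit [14].

It remains to see that the bound on $r$ cannot be lowered. The argument is a standard application of the Łojasiewicz inequality [11]: near a critical point $\bar x$ of an analytic function $F$, one has $|F(x)-F(\bar x)|\le C\|\nabla F(x)\|^{1+\delta}$ for some $C,\delta>0$.

**Proposition 1** *Let $f$ be real analytic, $h(x)=y^p$ and $\mathrm{tol}(\mu)=\mu^{-r}$ with $0<r<r^*=1/(2p-1)$. Then every bounded run of Algorithm 1 has finite length, and hence converges.*

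*Proof* Constants may now depend on the run. Let $F=f(0,\cdot)$, and let $\mu$ be the penalty parameter of stage $t$. At $z_t$, the test gives

$$|y|+\mu y^{2p}\le C\mu^{-r^*},\qquad\|\nabla F\|\le C\mu^{-r}.$$

Let $z_t^+$ be the next iterate and $y_+$ its first coordinate. The step has length at most $\mu^{-r}$, so (2) and Taylor's formula give $\mu y_+^{2p}\le C(\mu^{-r^*}+|y_+|+\mu^{-2r})$. By Young's inequality, $\mu y_+^{2p}\le C(\mu^{-r^*}+\mu^{-2r})$.

Cover the critical points of $F$ in a large closed ball by finitely many Łojasiewicz neighborhoods. We obtain $\delta>0$ and numbers $F_t$ from a finite set such that, for large $t$,

$$\phi(z_t;\mu)=F_t+O(\mu^{-r-\delta}),\qquad\phi(z_t^+;\gamma\mu)\le F_t+O(\mu^{-r-\delta}).$$

Since $\phi(z_{t+1};\gamma\mu)\le\phi(z_t^+;\gamma\mu)$, the sequence $\{F_t\}$ is eventually nonincreasing, and hence eventually constant. The total decrease from $z_t^+$ to $z_{t+1}$ is then $O(\mu^{-r-\delta})$. Each step on this path decreases the penalty function by at least $\eta(\gamma\mu)^{-r}$ times its length. The path from $z_t$ to $z_{t+1}$ therefore has length $O(\mu^{-\delta}+\mu^{-r})$, which is summable over the stages. □

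## 5 Conclusions

For negative gradient directions, polynomial data and bounded iterates do not turn the subsequential result of [10] into convergence. With the original tolerance and no constraint qualification, a linear image of the outer iterates can follow any computable sequence in a cube, and convergence is undecidable. The same happens with one linear constraint once the tolerance is at most $\mu^{-r}$ for some $r>1$, and solving the subproblems still more accurately does not help. The cause is the penalty update, since the examples need no sampling error.

Our results do not cover other search directions or the borderline exponent $r=1/(2p-1)$. The borderline case includes the original tolerance with a linear constraint.

## 6 Appendix

*Proof of Lemma 1* On $[1/4,9/25]$, the function $s(1-s)^2$ has its minimum at an endpoint, and this minimum is $9/64$. Hence $V\ge900/64>14$ on the annulus. Next,

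$$V(\bar o)=\tfrac{50}{13}<3.87,\qquad\|o_1+\bar o\|^2=\tfrac2{13},\qquad V(o_1+\bar o)=\tfrac2{13}\big(\tfrac{12100}{169}+1\big)<11.5 .$$

As $\|\bar o\|=1$, this proves the two inclusions.

The gradient of $V$ is a multiple of $X$ plus $(2\|X\|^2,0)$, so all critical points lie on the first axis. There

$$V(s,0)=s^2(s+1)^2\big(100(s-1)^2+1\big),$$

$$\frac{d}{ds}V(s,0)=2s(s+1)\big(100(s-1)(3s^2-1)+2s+1\big).$$

The cubic factor changes sign on each of $(-0.6,-0.5)$, $(0.5,0.6)$ and $(0.98,1)$. Its first two roots lie in the annulus. Writing the third root as $1-\varepsilon$, with $0<\varepsilon<0.02$, we get

$$V(1-\varepsilon,0)\ge4(1-3\varepsilon)(1+100\varepsilon^2)\ge4(1-3\varepsilon+94\varepsilon^2)\ge4\big(1-\tfrac9{376}\big)>3.9 .$$

Thus $o_i$ is the only critical point in the closure of $\mathcal D_i$. Since $V(X)\ge\|X\|^2\|X-o_1\|^2$, the Hessian at $o_i$ is positive definite. The bound $\|X-o_i\|\le C\|\nabla V(X)\|$ follows near $o_i$, and on the rest of $\mathcal D_i$ by compactness. □
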